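# Bearing-only maneuver of acyclic leader-follower formations with any speed advantage and near-optimal worst-case time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies acyclic leader-follower formations of single integrators with aligned frames, in which every follower has two non-parallel desired bearings. The followers' speed is at most $U$ and the target positions move with speed at most $\beta$. No control law can guarantee the formation if $U\le\beta$. If $U>\beta$, none can guarantee it before time $\Delta/(U-\beta)$, where $\Delta$ is the largest initial position error. Two bearing-only laws are given that work for every $U>\beta$ and every initial position of the followers. The first is memoryless, does not use $\beta$, and makes translating formations globally finite-time stable, with set-valued bearings at collisions. The second uses memory, the nominal configuration, a common clock and random draws, and it relays data through small movements read from exact bearings. For each fixed translating and scaling maneuver above a known minimum size, it almost surely avoids all collisions between the point agents and achieves the formation exactly by time $(\Delta+\varepsilon)/(U-\beta)$. Here $\varepsilon>0$ is arbitrary, and the bound does not depend on the graph.

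**Index terms:** bearing-only measurements, formation tracking, directed acyclic graph, settling time.

## I. Introduction

A camera tells a vehicle in which direction its neighbors lie, but not how far away they are. Bearing-only formation control asks what a team can achieve with this information. Stationary formations have been stabilized on undirected graphs [2], [3] and on directed acyclic graphs [4], [5]. Leaders with constant velocity were treated in [6].

For leaders with an unknown time-varying velocity, the closest work is that of Trinh and Ahn [1]. Their Theorem 1 gives finite-time tracking of a translating acyclic formation with at least three leaders and at least three neighbors per follower. It assumes that along the closed-loop motion no agents collide and no follower is collinear with its neighbors. As noted in [1, Remark 2], it therefore does not give global stability. The gains are unbounded near collinear configurations, so no speed limit is fixed in advance. The settling time is bounded one follower after another, in terms of errors at intermediate times.

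Later work includes sliding-mode laws using relative positions [7] and adaptive variable-structure laws [8]. On undirected graphs, Song, Liu and Feng used bearings and bearing rates to obtain local practical tracking for Euler-Lagrange agents [9], and global practical tracking for planar double integrators [10]. The latter result assumes that neighbors never collide. Both papers treat richer dynamics than the present one, but they leave a residual position error. To the best of our knowledge, neither the least follower speed nor the least worst-case time for the problem of [1] has been determined.

This paper determines both, for single integrators in any dimension $d\ge2$. Two leaders and two neighbors per follower suffice, and nothing is assumed about collisions or collinearity along the motion.

First, a memoryless law gives global finite-time stability of translating formations whenever the speed limit $U$ exceeds the maneuver speed $\beta$ (Theorem 1). It needs less information than the law of [1], and it keeps an achieved formation during rescaling. It does not prevent collisions, and its settling time can be exponential in the depth of the graph.

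Second, and this is the main result, a randomized law with memory comes arbitrarily close to the worst-case time of a controller with full state information (Theorem 2). It allows persistent scaling above a known minimum size. Almost surely, no agents collide and no follower's error ever exceeds its own initial value by more than $\varepsilon$. This law needs $\beta$, the nominal configuration, a common clock and exact bearings.

Several ingredients are borrowed. The potential behind the first law is from [3], its lower estimate is from [6], and normalized gradient flows were studied in [11]. The second law builds on the target-point idea of [1, Sec. IV], where a communication link and absolute positions are used. Pure pursuit and its capture time are classical [12]. Encoding messages in movements is known in distributed robotics [13], [14].

Section II states the problems and a lower bound. Sections III and IV analyze the two laws. Section V compares them on an explicit example, and Section VI concludes.

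## II. Preliminaries and problem formulation

### A. Preliminaries

*1) Notations.* The norm is Euclidean and $x_+=\max\{x,0\}$. For a unit vector $g$, let $P_g=I_d-gg^\top$. The smallest eigenvalue of a symmetric matrix $A$ is $\lambda_1(A)$. Put $\mathrm{Sgn}(x)=\{x/\|x\|\}$ for $x\ne0$, and let $\mathrm{Sgn}(0)$ be the closed unit ball. Three standard facts will be used.

- **(F1)** If $z(t)$ is Lipschitz and $g(t)\in\mathrm{Sgn}(z(t))$, then $\frac{d}{dt}\|z\|=g^\top\dot z$ almost everywhere (a.e.). Indeed, both sides vanish a.e. on $\{z=0\}$.
- **(F2)** For $d\ge2$, the image of a locally Lipschitz curve in $\mathbb R^d$ has Lebesgue measure zero.
- **(F3)** If $F(t,x)$ is bounded and upper semicontinuous, with nonempty compact convex values, then $\dot x\in F(t,x)$ has a forward complete solution from every initial point [15].

*2) Graph theory.* The sensing graph has vertices $1,\dots,n$, and $\mathcal N_i$ is the set of agents sensed by agent $i$. Agents $1,\dots,l$, with $2\le l<n$, are leaders and have no neighbors. The others are followers and satisfy $\mathcal N_i\subset\{1,\dots,i-1\}$, so the graph is acyclic. The depth is $h_i=0$ for a leader and $h_i=1+\max_{j\in\mathcal N_i}h_j$ for a follower. Let $h=\max_i h_i$.

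### B. Problem formulation

Agent $i$ is a point $p_i\in\mathbb R^d$, $d\ge2$, and all local frames are aligned. A follower obeys
$$\dot p_i=u_i,\qquad \|u_i\|\le U. \tag{1}$$
It measures the bearings $g_{ij}=z_{ij}/\|z_{ij}\|$, $j\in\mathcal N_i$, where $z_{ij}=p_j-p_i$. A collision means that two agents occupy the same point.

**Assumption 1.** The desired bearings are $g_{ij}^*=(r_j-r_i)/\|r_j-r_i\|$ for a nominal configuration of distinct points $r_1,\dots,r_n$. Each follower $i$ has two designated neighbors $a,b$, called its *parents*, such that $r_i,r_a,r_b$ are not collinear.

**Assumption 2.** The target positions are $p_i^*(t)=c(t)+s(t)r_i$ with $s(t)\ge1$, and every $p_i^*$ is $\beta$-Lipschitz. The leaders satisfy $p_i=p_i^*$. The followers do not know $c$ or $s$.

The pair $(c,s)$ is called a *maneuver*, and a *translation* if $s$ is constant. The condition $s\ge1$ means that $r$ is the smallest size the formation may take. The setting of [1, Theorem 1] is a special case with $s\equiv1$.

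Write
$$e_i=p_i-p_i^*,\qquad \Delta=\max_i\|e_i(0)\|,\qquad \mu=U-\beta .$$
Two non-parallel lines meet in at most one point. By induction on $i$, all desired bearings therefore hold if and only if all $e_i$ vanish. The *settling time* $T$ is the first time from which all $e_i$ stay zero.

**Problem 1.** For which $U$ can a bearing-only law guarantee $T<\infty$ from all initial positions of the followers?

**Problem 2.** What is the least settling time that a bearing-only law can guarantee?

The following bound holds for all laws, including centralized ones with full state information.

**Proposition 1.** *For every initial configuration and every follower $i$, there is a translation with constant velocity under which all inputs obeying (1) give*
$$\|e_i(t)\|\ge\|e_i(0)\|-\mu t\qquad(t\ge0).$$
*Hence, when $\Delta>0$, the worst-case settling time is infinite if $U\le\beta$, and at least $\Delta/\mu$ if $U>\beta$.*

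*Proof.* Take a unit vector $\nu$ with $e_i(0)=\|e_i(0)\|\nu$, and let $\dot c=-\beta\nu$. Then $\nu^\top\dot e_i=\nu^\top u_i+\beta\ge-\mu$. ∎

From now on, Assumptions 1 and 2 hold and $U>\beta$.

## III. Global finite-time bearing-only formation maneuver

### A. Proposed control law

For Problem 1, consider
$$u_i\in U\,\mathrm{Sgn}(w_i),\qquad w_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*),\qquad g_{ij}\in\mathrm{Sgn}(z_{ij}). \tag{2}$$
A follower needs only its measured and desired bearings and its own speed limit.

A *solution* is a Lipschitz trajectory that satisfies (1) and (2) a.e. for some measurable $g_{ij}$. Thus the sensor may return any vector in the unit ball during a collision. Inputs arising from different such readings are not convexified. Every collision-free Filippov solution of $u_i=Uw_i/\|w_i\|$ is a solution in this sense, so the solution concept of [1] is covered.

### B. Convergence analysis

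Let $V_i=\sum_{j\in\mathcal N_i}(\|z_{ij}\|-g_{ij}^{*\top}z_{ij})\ge0$. By (F1), every Lipschitz trajectory satisfies
$$\dot V_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)^\top\dot p_j-w_i^\top\dot p_i\quad\text{a.e.} \tag{3}$$

Since (2) is not convex-valued, existence needs an argument. The one below is the usual energy-dissipation argument for gradient flows [16].

**Lemma 1.** *From all initial positions of the followers, (2) has a solution on $[0,\infty)$.*

*Proof.* By induction on $i$, the neighbors' trajectories may be taken as given. It suffices to construct $p_i$ on $[0,1]$ and repeat.

For $\eta>0$, put $|x|_\eta=(\|x\|^2+\eta^2)^{1/2}$. Replace $\mathrm{Sgn}(x)$ by $x/|x|_\eta$ in both places in (2). The resulting differential equation has a $U$-Lipschitz solution $p_i^\eta$, with associated $g_{ij}^\eta$ and $w_i^\eta$. Identity (3) holds for these quantities when $\|z_{ij}\|$ is replaced by $|z_{ij}|_\eta$ in $V_i$. Moreover, $w_i^{\eta\top}\dot p_i^\eta\ge U(\|w_i^\eta\|-\eta)$.

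Along a sequence $\eta\to0$, the curves $p_i^\eta$ converge uniformly to a $U$-Lipschitz curve $p_i$, and $g_{ij}^\eta$ converges weakly in $L^2$ to some $g_{ij}$ with $\|g_{ij}\|\le1$. Where $z_{ij}\ne0$, the functions $g^\eta_{ij}$ converge pointwise to the true bearing. Hence $g_{ij}\in\mathrm{Sgn}(z_{ij})$ a.e. Weak lower semicontinuity of $\int\|w\|\,dt$ gives
$$V_i(1)-V_i(0)\le\int_0^1\Big(\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)^\top\dot p_j-U\|w_i\|\Big)dt .$$
Comparison with (3) yields $\int_0^1(U\|w_i\|-w_i^\top\dot p_i)\,dt\le0$. The integrand is nonnegative, so it vanishes a.e. This means $\dot p_i\in U\,\mathrm{Sgn}(w_i)$. ∎

*1) One follower.* Let $m_i=|\mathcal N_i|$ and $\Lambda_i=\lambda_1(\sum_{j\in\mathcal N_i}P_{g_{ij}^*})$, which is positive by Assumption 1. Let $\ell_i$ and $L_i$ be the smallest and largest of the lengths $\ell_{ij}=\|r_j-r_i\|$, $j\in\mathcal N_i$. Define
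$$\kappa_i=\frac{4m_i}{\Lambda_i}+2\sqrt{\frac{m_iL_i}{\Lambda_i\ell_i}},\qquad \kappa=\max_{i>l}\kappa_i .$$

**Lemma 2.** *Suppose that $e_j(t)=0$ for all $j\in\mathcal N_i$ and $t\ge t_0$. Every solution of (2) has the following properties.*

*(a) If $e_i$ vanishes at some time $t_1\ge t_0$, it stays zero.*

*(b) If the maneuver is a translation, then $e_i(t)=0$ for $t\ge t_0+\kappa_i\|e_i(t_0)\|/\mu$.*

*Proof.* Here $z_{ij}=s\ell_{ij}g_{ij}^*-e_i$. Let $V_{ij}$ be the $j$-th term of $V_i$. Then
$$\|P_{g_{ij}^*}e_i\|^2=\|z_{ij}\|^2-(g_{ij}^{*\top}z_{ij})^2\le2V_{ij}\|z_{ij}\|.$$
Summing gives $\Lambda_i\|e_i\|^2\le2V_i(sL_i+\|e_i\|)$, and therefore
$$\|e_i\|\le 2V_i/\Lambda_i+\sqrt{2sL_iV_i/\Lambda_i}. \tag{4}$$
The triangle inequality and the bound $\|z_{ij}\|\le(\|z_{ij}\|^2+s^2\ell_{ij}^2)/(2s\ell_{ij})$ give, respectively,
$$V_i\le2m_i\|e_i\|,\qquad V_i\le \frac{m_i\|e_i\|^2}{2s\ell_i}. \tag{5}$$

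Put $D=\sum_j\ell_{ij}(1-g_{ij}^\top g_{ij}^*)\ge0$. Since $V_i=\sum_j(g_{ij}-g_{ij}^*)^\top z_{ij}$,
$$V_i+sD=-w_i^\top e_i\le\|w_i\|\,\|e_i\|. \tag{6}$$
Substitute $\dot p_j=\dot p_i^*+\dot s\,\ell_{ij}g_{ij}^*$ into (3). Using (6) and $s\ge1$,
$$\dot V_i=-\dot sD+w_i^\top\dot p_i^*-U\|w_i\|\le-\big(\mu-|\dot s|\,\|e_i\|\big)\|w_i\| . \tag{7}$$

The derivative $\dot s$ is bounded by Assumption 2. Thus $V_i$ cannot increase while $e_i$ is small. By (4) and (5), $V_i=0$ exactly when $e_i=0$, which proves (a).

For (b), let $\Phi(V)=2V/\Lambda_i+2\sqrt{2sL_iV/\Lambda_i}$. Inequality (4) reads $\|e_i\|\le V_i\Phi'(V_i)$. While $V_i>0$, (6) and (7) give $\dot V_i\le-\mu V_i/\|e_i\|$, so $\frac{d}{dt}\Phi(V_i)\le-\mu$. Finally, $\Phi(V_i(t_0))\le\kappa_i\|e_i(t_0)\|$ by (5). ∎

*2) The $n$-agent formation.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $U>\beta$, and put $K=(1+2\kappa U/\mu)^h$. For every translation and all initial positions of the followers, every solution of (2) satisfies*
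$$T\le\frac{(K-1)\Delta}{2U},\qquad \|e_i(t)\|\le K\Delta\quad\text{for all } i \text{ and } t\ge0 .$$
*Thus a translating formation is globally finite-time stable. Under every maneuver, including one with scaling, a formation that has been achieved is kept exactly.*

*Proof.* By (1), $\|e_i(t)\|\le\Delta+2Ut$. Define $T_0=0$ and
$$T_k=T_{k-1}+\kappa(\Delta+2UT_{k-1})/\mu .$$
By Lemma 2(b) and induction on $k$, all agents of depth at most $k$ have zero error from time $T_k$ on. The recursion gives $\Delta+2UT_h=K\Delta$, which proves both bounds. The last statement follows from Lemma 2(a) by induction on $i$. ∎

Section V shows that the exponential dependence on $h$ really occurs under (2). The next law removes it.

## IV. Near-minimum-time maneuver via target point localization

### A. Proposed control law

Under (2), a follower reacts to neighbors that may themselves be misplaced. To save time, it should head for its true target from the start. Define the normalized position $q_i=(p_i-c)/s$. Then
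$$e_i=s(q_i-r_i),$$
so $q_i$ determines the direction to the target even though $c$ and $s$ are unknown.

For a follower $i$ with parents $a,b$, let
$$Q_i(x_a,x_b)=(P_{g_{ia}}+P_{g_{ib}})^{-1}(P_{g_{ia}}x_a+P_{g_{ib}}x_b).$$
Since $P_{g_{ij}}(q_j-q_i)=0$,
$$q_i=Q_i(q_a,q_b)\quad\text{whenever } p_i,p_a,p_b \text{ are not collinear.} \tag{8}$$
An agent on its target has $q_j=r_j$. The other agents will display $q_j$ by moving.

*1) Schedule.* Let $\rho_i>0$ be the distance from $r_i$ to the line through $r_a$ and $r_b$, and let $\rho=\min_{i>l}\rho_i$. Given $\varepsilon>0$, set
$$\delta=\frac{\min\{\varepsilon/h,\ \rho\}}{10U},\qquad t_k=k\delta,\qquad \omega_k=\frac{\mu\delta}{10U}\,2^{-k}\qquad(k=0,1,\dots). \tag{9}$$
Round $k$ is the interval $[t_k,t_{k+1}]$. It begins with the window $[t_k,\sigma_k]$, where $\sigma_k=t_k+\omega_k$. The window is divided into equal slots $0,1,\dots,h$, and $\tau_k$ denotes the end of slot $0$.

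Each follower knows $U$, $\rho$, this schedule, and the depths and nominal positions of itself and its parents. To *draw* $\xi$ means to sample a new vector uniformly from the unit ball, independently of everything else.

*2) Displaying a number.* To display $x\in\mathbb R$ during an interval $[t',t'+4\theta]$, an agent draws $\xi$ and rests until time
$$t'+\theta\Big(1+\frac{x}{1+|x|}\Big).$$
It then moves with velocity $U\xi$ for time $\theta$, returns with velocity $-U\xi$, and rests. If $\xi\ne0$, an observer resting off the line of this excursion recovers $x$ from the time at which the bearing starts to change.

*3) The law.* In each round, an agent is either *active* or *settled*. Leaders are always settled and followers start active. A settled follower applies, with its current bearings, the *homing law*
$$u_i\in U\,\mathrm{Sgn}\big(r_i-Q_i(r_a,r_b)\big). \tag{10}$$
A follower $i$ that is active in round $k$ proceeds as follows.

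1. **Flag.** At time $t_k$, it sets $f_i=1$ if it homed in round $k-1$ and now has $Q_i(r_a,r_b)=r_i$. Otherwise, it sets $f_i=0$.
2. **Perturbation.** It draws $\xi$ and applies $u_i=U\xi$ in slot $0$. At time $\tau_k$, it stores the bearings of its parents.
3. **Localization.** It rests in slots $1,\dots,h$, except in slot $h_i$. For a settled parent $j$, it takes $\hat q_j=r_j$. For an active parent $j$, it reads $\hat q_j$ and $f_j$ in slot $h_j<h_i$. It computes $\hat q_i=Q_i(\hat q_a,\hat q_b)$ with the stored bearings. In $d+1$ equal parts of slot $h_i$, it displays the coordinates of $\hat q_i$ and the flag $f_i$.
4. **Travel.** If both parents are settled and $\|\hat q_i-r_i\|\le\rho/2$, it *homes*, that is, it applies (10) on $[\sigma_k,t_{k+1}]$. Otherwise, it draws $\xi$ and *cruises* on that interval with the constant input
$$u_i=U\Big(\big(1-\tfrac{\omega_k}{\delta}\big)\nu+\tfrac{\omega_k}{\delta}\,\xi\Big). \tag{11}$$
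Here $\nu$ is the unit vector along $r_i-\hat q_i$, or a fixed unit vector if $\hat q_i=r_i$.
5. **Settling.** If $f_i=1$, it is settled in all rounds after $k$.

Followers learn the status of their parents from the flags. All inputs obey (1). If a step is ever undefined, the follower stops. Lemma 5 shows that this has probability zero.

### B. Convergence analysis

*1) One follower.* The first two lemmas are deterministic.

**Lemma 3.** *Suppose that both parents of $i$ have zero error for $t\ge t_k$, and that $\|q_i(\tau_k)-r_i\|\le\rho/2$. Then $Q_i(r_a,r_b)=q_i$ on $[\tau_k,t_{k+1}]$. On $[\sigma_k,t_{k+1}]$, law (10) reads*
$$\dot p_i\in-U\,\mathrm{Sgn}(p_i-p_i^*) \tag{12}$$
*and has a unique solution, which satisfies*
$$\|e_i(t)\|\le\big(\|e_i(\sigma_k)\|-\mu(t-\sigma_k)\big)_+ .$$
*Once $e_i=0$, it stays zero for as long as (10) is applied.*

*Proof.* The distance from $p_i$ to the line through its parents is at least $s\rho_i-\|e_i\|$. At time $\tau_k$, this quantity is at least $\rho/2$.

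The curve $s(r_i-r_a)=p_i^*-p_a^*$ is $2\beta$-Lipschitz and $\rho_i\le\|r_i-r_a\|$. Hence $s\rho_i-\|e_i\|$ is $4U$-Lipschitz under any input obeying (1). Since $4U\delta<\rho/2$, it stays positive up to $t_{k+1}$. Now (8) gives $Q_i(r_a,r_b)=q_i$, and (12) follows.

A solution of (12) exists by (F3). It is unique because Sgn, the subdifferential of the norm, is monotone. While $e_i\ne0$, one has $\frac{d}{dt}\|e_i\|\le-U+\beta=-\mu$, which gives the estimate. Near any time at which $e_i=0$, the three agents are again non-collinear and (10) is (12). The same inequality then proves the last claim. ∎

For a fixed follower $i$, write $y_k=\|e_i(t_k)\|$.

**Lemma 4.** *Suppose that $i$ is active in round $k$, that $\hat q_i=q_i(\tau_k)$, and that each settled parent has zero error for $t\ge t_k$. Then*
$$y_{k+1}\le\max\{y_k-\mu\delta,\ 2U\delta\}+5U\omega_k . \tag{13}$$
*If $i$ homes, then moreover*
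$$y_{k+1}\le\big(y_k-\tfrac45\mu\delta\big)_+ . \tag{14}$$

*Proof.* If $i$ homes, Lemma 3 gives
$$y_{k+1}\le\big(y_k+(U+\beta)\omega_k-\mu(\delta-\omega_k)\big)_+=(y_k-\mu\delta+2U\omega_k)_+ .$$
This implies (13). It also implies (14), because $2U\omega_k\le\mu\delta/5$.

If $i$ cruises, then $e_i(\tau_k)=-R\nu$ with $0\le R\le y_k+2U\omega_k$. Each excursion returns to its starting point, so $p_i(\sigma_k)=p_i(\tau_k)$. Input (11) differs from $U\nu$ by at most $2U\omega_k/\delta$ and acts for time $\delta-\omega_k$. The displacement therefore differs from $U\delta\nu$ by at most $3U\omega_k$. The target moves by at most $\beta\delta$, so
$$y_{k+1}\le|R-U\delta|+\beta\delta+3U\omega_k .$$
The right side is at most $y_k-\mu\delta+5U\omega_k$ if $R\ge U\delta$, and at most $2U\delta+3U\omega_k$ otherwise. ∎

*2) The $n$-agent formation.* The next lemma replaces the collision and collinearity hypotheses of [1]. A follower eventually coincides with its target, so the induction must also keep the earlier agents away from that target.

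**Lemma 5.** *Fix the maneuver and the initial positions. Almost surely, every agent $i$ has the following properties.*

*(a) All its steps are defined. In every round $k$ in which it is active, it reads its parents correctly and obtains $\hat q_i=q_i(\tau_k)$.*

*(b) If it is settled in round $k$, then $e_i(t)=0$ for $t\ge t_k$.*

*(c) For all $t>0$, one has $p_i(t)\ne p_j(t)$ for $j<i$, and $p_i(t)\ne p_j^*(t)$ for $j>i$.*

*Proof.* The claims hold for leaders. Let $i$ be a follower, and assume them for all smaller indices. Condition on all draws of the earlier followers. Almost surely these draws are nonzero and (a)–(c) hold for the earlier agents. By acyclicity, their motions do not depend on the draws of $i$. Hence
$$\mathcal C=\{p_j:j<i\}\cup\{p_j^*:j>i\}$$
is a fixed finite family of Lipschitz curves. By (c) for $j<i$, and because the nominal points are distinct,
$$\gamma(t)\ne p_i^*(t)\qquad(\gamma\in\mathcal C,\ t>0). \tag{15}$$
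Claim (c) for $i$ says that $p_i(t)\ne\gamma(t)$ for all $\gamma\in\mathcal C$ and $t>0$.

Proceed by induction over the rounds in which $i$ is active, conditioning also on its draws in earlier rounds. There are countably many rounds, so it suffices to show that a first failure in round $k$ has probability zero. By Step 2, the point $X=p_i(\tau_k)$ has a density.

*Localization.* The points $p_a(\tau_k)$ and $p_b(\tau_k)$ are distinct by (c). Almost surely, $X$ lies neither on the line through them nor on any of the finitely many lines of the parents' excursions in this round. Follower $i$ then reads the displayed values correctly. By (a) and (b) for the parents, $\hat q_a=q_a(\tau_k)$ and $\hat q_b=q_b(\tau_k)$. Thus $\hat q_i=q_i(\tau_k)$ by (8). If $i$ homes, its motion is defined by Lemma 3.

*Resting.* By (F2), $X$ almost surely lies on no curve of $\mathcal C$. So $i$ meets none of them while it is at $X$.

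*Random moves.* During slot $0$, an excursion, or a cruise,
$$p_i(t)=x(t)+\varphi(t)\xi .$$
Here $\xi$ is the new draw, while the time interval and the Lipschitz functions $x,\varphi$ are determined before it is drawn. The scalar $\varphi$ is positive except at the start of the move and at the end of an excursion. At those exceptional times, either $p_i=X$, or $t=t_k$, which is zero or belongs to the previous round.

A meeting with $\gamma$ at any other time forces $\xi$ to lie on the locally Lipschitz curve $t\mapsto(\gamma(t)-x(t))/\varphi(t)$. By (F2), this has probability zero.

*Homing.* Let $t\in[\sigma_k,t_{k+1}]$ and $x\ne p_i^*(t)$. Solve
$$\dot p=-U\frac{p-p_i^*}{\|p-p_i^*\|}$$
backward from $p(t)=x$, and put $\Psi(t,x)=p(\sigma_k)$. The distance to $p_i^*$ increases in backward time, so the solution stays away from the singularity. Hence $\Psi$ is well defined and locally Lipschitz.

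Suppose that a homing follower meets $\gamma$ at time $t$. Then $e_i(t)\ne0$ by (15), and so $e_i\ne0$ on $[\sigma_k,t]$ by Lemma 3. It follows that $X=p_i(\sigma_k)=\Psi(t,\gamma(t))$. The curve $t\mapsto\Psi(t,\gamma(t))$ is locally Lipschitz and does not depend on $X$. By (F2), this event also has probability zero.

*Settling.* Suppose that $f_i=1$ in round $k$. Then $i$ homed in round $k-1$, so its parents are settled, and Lemma 3 gives $y_k=0$. Consequently $\|\hat q_i-r_i\|\le2U\omega_k\le\rho/2$, so $i$ homes in round $k$. By (14), $y_{k+1}=0$. By Lemma 3, the error stays zero afterwards. This proves (b), and (15) gives (c) for all later times. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $U>\beta$ and $\varepsilon>0$, and let the followers use the law of Section IV-A. Fix any initial positions of the followers and any maneuver, independently of the draws. Then, almost surely:*

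*(i) no two agents collide at any time $t>0$;*

*(ii) every follower satisfies*
$$\|e_i(t)\|\le\big(\|e_i(0)\|-(U-\beta)t\big)_++\varepsilon\qquad(t\ge0);$$

*(iii) the formation is achieved and kept exactly, with*
$$T\le\frac{\Delta+\varepsilon}{U-\beta}.$$

*Proof.* Work on the event of Lemma 5. Part (c) of that lemma gives (i).

For (ii), inequality (13) holds in every round, trivially so once $i$ is settled. By (9), $\sum_k5U\omega_k=\mu\delta$. Induction on $k$ gives
$$y_k\le\max\{y_0-\mu t_k,\ 2U\delta\}+\sum_{m<k}5U\omega_m\le(y_0-\mu t_k)_++3U\delta . \tag{16}$$
Within a round, $\|e_i(t)\|$ changes by at most $2U\delta$, and $(y_0-\mu t)_+$ changes by at most $U\delta$. Since $6U\delta\le\varepsilon$, (ii) follows.

For (iii), put $k_0=\lceil\Delta/(\mu\delta)\rceil$ and $N=\lceil4U/\mu\rceil$. For $k\ge k_0$, (16) gives $y_k\le3U\delta$ for every follower. An active follower then has
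$$\|\hat q_i-r_i\|\le3U\delta+2U\omega_k\le4U\delta<\rho/2 .$$

Suppose that both parents of $i$ are settled in some round $k\ge k_0$. From that round on, $i$ homes whenever it is active. Since $\frac45N\mu\delta\ge3U\delta$, inequality (14) gives $y_{k+N}=0$. Thus $i$ sets $f_i=1$ by round $k+N$ and is settled in round $k+N+1$.

By induction on the depth, all agents are settled in round $k_0+h(N+1)$. Using $N+1\le6U/\mu$,
$$T\le\delta\big(k_0+h(N+1)\big)\le\frac{\Delta+7hU\delta}{\mu}\le\frac{\Delta+\varepsilon}{\mu}.\qquad∎$$

Proposition 1 and Theorem 2 together solve Problem 2.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $U>\beta$, and fix the initial configuration. Call a time guaranteed by a law if it bounds $T$ almost surely for each maneuver. The infimum of the guaranteed times equals $\Delta/(U-\beta)$, both over the bearing-only laws of Section IV-A and over all laws with full state information that obey (1).*

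**Remark 1.** The bound in Theorem 2(ii) involves only the follower's own initial error, so errors are not amplified along the graph. By Proposition 1, it is optimal in the worst case up to $\varepsilon$, for every follower and at every time. It also gives
$$\|p_i(t)-p_j(t)\|\ge\|r_i-r_j\|-\|e_i(0)\|-\|e_j(0)\|-2\varepsilon .$$
For large initial errors, Theorem 2(i) excludes collisions but gives no uniform clearance.

**Remark 2.** The law needs no communication device, but it does transfer information, and it encodes real numbers in exact times. Theorem 2 therefore concerns the noise-free model, and no robustness to bearing or clock errors is claimed. All displays and draws stop by time $(\Delta+\varepsilon)/\mu$. Afterwards, only the static feedback (10) is used.

## V. An explicit example

The two laws can be compared in closed form. Let $d=2$, $\beta=0$, $c\equiv0$ and $s\equiv1$. Put $v_k=[1,0]^\top$ for even $k$ and $v_k=[0,1]^\top$ for odd $k$. The agents form pairs $k=0,\dots,h$ with nominal positions $\pm3^kv_k$. Pair $0$ consists of the leaders. For $k\ge1$, each member of pair $k$ senses both members of pair $k-1$, and the pair starts at $\pm(3^k+\Delta)v_k$, where $\Delta>0$.

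### A. The memoryless law

Seek a solution of the form $\pm(3^k+x_k)v_k$ with $x_0=0$ and $x_k\ge0$. Let $\psi(y)=y/\sqrt{1+y^2}$. For the members of pair $k$,
$$w=\pm2\Big(\psi(3)-\psi\Big(\frac{3^k+x_k}{3^{k-1}+x_{k-1}}\Big)\Big)v_k .$$
Since $\psi$ is increasing, (2) reduces to $\dot x_k\in U\,\mathrm{Sgn}(3x_{k-1}-x_k)$. Put $\zeta=\Delta+Ut$ and $A_k=(3/2)^{k-1}\Delta$. Then a solution is
$$x_k=\min\{\zeta,\ (2A_k-\zeta)_+\}.$$
This is immediate for $k=1$. For $k\ge2$, one has $3x_{k-1}=\min\{3\zeta,(4A_k-3\zeta)_+\}$. This exceeds $x_k$ when $\zeta<A_k$ and is smaller than $x_k$ when $A_k<\zeta<2A_k$. Both vanish when $\zeta\ge2A_k$, as required.

The error of the last pair therefore reaches $(3/2)^{h-1}\Delta$, and
$$T=\big(2(3/2)^{h-1}-1\big)\frac{\Delta}{U}.$$
The same motion results if each follower runs at full speed toward the point where its own desired bearings currently hold. The delay is thus caused by following misplaced neighbors.

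### B. The localization-based law

By Theorem 2, almost surely all errors stay at most $\Delta+\varepsilon$, and $T\le(\Delta+\varepsilon)/U$, for every $h$. For $h=20$, that is, $42$ agents, the solution of Section V-A takes more than $4400\,\Delta/U$.

## VI. Conclusions

For acyclic formations of single integrators with aligned frames and two non-parallel desired bearings per follower, global finite-time tracking from bearings is possible exactly when $U>\beta$. For translations, a memoryless law suffices. With memory, the nominal configuration, a common clock, random draws and exact bearings, the worst-case settling time can be brought arbitrarily close to the full-information value $\Delta/(U-\beta)$, almost surely without collisions. It remains open how closely memoryless laws can approach this value, and how much time is lost to measurement noise.
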